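\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\code}{code}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}

\begin{document}

\title{Reachability in Two-Clock Timed Automata is in Deterministic
Quasi-Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability is PSPACE-complete for timed automata with two clocks, as it is
with three. We show that two clocks nevertheless allow an almost quadratic
saving over Savitch's theorem. If a two-clock automaton has $m$ locations, edges
and constraints, and its guards compare single clocks with integers up to $M$,
then reachability can be decided in deterministic space
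$O(\log(mM)\cdot\log(m\log M))$. The same bound for three clocks would imply
$\NSPACE(n)\subseteq\DSPACE(n\log n)$. For each fixed $\varepsilon>0$, the
two-clock problem can also be solved in pseudo-polynomial time with space
$\poly(m,\log M)\cdot M^{\varepsilon}$. The method decides reachability in
$N$-vertex directed graphs with a Toeplitz adjacency matrix in space
$O(\log N\log\log N)$.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} extend finite automata with real-valued clocks, and
are a standard model of real-time systems. Checking a safety property of such a
system amounts to a \emph{reachability} problem, and a long line of work has
asked how the cost of this problem depends on the number of clocks.

Alur and Dill proved that reachability is PSPACE-complete, by simulating a
linear bounded automaton (LBA)~\cite{AD94}. Courcoubetis and Yannakakis carried
out such a simulation with three clocks~\cite{CY92}, while Laroussinie et al.\
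showed that the one-clock problem is NLOGSPACE-complete~\cite{LMS04}. Haase et
al.\ proved that the remaining case of two clocks is equivalent to reachability
in \emph{bounded one-counter automata}~\cite{HOW12}, and Fearnley and
Jurdzi\'nski showed that this problem is PSPACE-complete~\cite{FJ13}. Hardness
has recently been extended to counter automata with one
location~\cite{OneState}.

These results put two clocks in the same class as three, but the proofs differ.
With three clocks, an LBA with $n$ cells is simulated step by step, using
constants of $O(n)$ bits. Fearnley and Jurdzi\'nski remark that the third clock
appears to be essential for this. Their own reduction passes through quantified
formulas, and produces much longer constants. This leaves open whether the
detour is an accident of the proof, or whether two clocks have a weakness that
an algorithm can use.

To our knowledge, the best available bounds on memory use no such weakness. Let
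$m$ be the number of locations, edges and atomic constraints of a two-clock
automaton, and let $M$ bound its constants. The problem reduces to reachability
in a directed graph with $N=\poly(m)\cdot M$ vertices. Savitch's
algorithm~\cite{Sav70} then needs space $O(\log^2N)$ and time $N^{O(\log N)}$.
If the time is to be polynomial in $N$, then the algorithm of Barnes et
al.~\cite{BBRS98} uses space $N/2^{\Theta(\sqrt{\log N})}$.

\paragraph{\bf Our contribution.}

We work in the standard model, in which guards compare single clocks with
integers written in binary. We show that reachability in two-clock timed
automata can be decided deterministically within each of the following bounds:
\begin{itemize}
\item space $O(\log(mM)\cdot\log(m\log M))$, which is $O(n\log n)$ on inputs of
length $n$;
\item polynomial space and time $\poly(m)\cdot M^{O(\log\log M)}$;
\item space $\poly(m,\log M)\cdot M^\varepsilon$ and time $\poly(m,M)$, for any
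fixed $\varepsilon>0$.
\end{itemize}
The same bounds hold for bounded one-counter automata. They follow from a
theorem about directed graphs whose adjacency matrix consists of few Toeplitz
blocks. For a single block, and $N$ vertices, the space bound is
$O(\log N\log\log N)$.

The first bound is close to the limit set by Savitch's theorem. We show that two
clocks can simulate an LBA with constants of $O(n^2)$ bits. A log-space
reduction with $o(n^2/\log n)$ bits would, by our algorithm, give
$\NSPACE(n)\subseteq\DSPACE(o(n^2))$. So would an extension of our bound to
three clocks, and so would a two-clock algorithm that uses space $o(\log M)$
when $m\le\log^2M$. We also give an unconditional separation: as descriptions of
untimed languages, three-clock automata can be exponentially smaller than
two-clock automata. We do not achieve polynomial space and pseudo-polynomial
time at once, and we leave this open.

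Our algorithm has two stages. A piece of a run that stays far from the bounds of
the counter can be shifted, so its position need only be known roughly. We use
this to describe runs by \emph{zoom grammars}, in which every test tolerates an
error. We then count the derivations of a zoom grammar by evaluating
polynomials, in a number system whose carries are postponed.

The second stage borrows several ideas. Lokshtanov and Nederlof~\cite{LN10} and
Kane~\cite{Kane10} save space for subset-sum by evaluating a generating function
instead of storing it. Subset-sum tests only the final sum, whereas we must test
exponentially many partial sums. Our schedule for the carries resembles the
doubling schedules of Hennie and Stearns~\cite{HS66} and of on-line
multiplication~\cite{FS74}. The resulting formula is evaluated by the method of
Ben-Or and Cleve~\cite{BC92}.

\section{Toeplitz graphs}

Logarithms are to base two, and $[a,b]$ denotes an interval of integers.

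A timed automaton has finitely many locations, clocks and edges. The clocks
start at zero and advance at the same rate. Each edge has a set of clocks that
it resets, and a guard. A guard is a conjunction of atomic constraints
$x\bowtie c$, where $x$ is a clock, $c\in[0,M]$, and
${\bowtie}\in\{<,\le,=,\ge,>\}$. The reachability problem asks whether some run
visits a given location.

A bounded one-counter automaton has a counter with values in $[0,M]$. Each
transition checks that the counter lies in a given interval, and then adds a
given integer to it. Here $m$ is the number of locations and transitions, and
the target is a location with a counter value. For both models we take
$m,M\ge4$.

We treat the two models together. A \emph{Toeplitz graph} with bound $B$ is given
by a set $Q$ of $k$ \emph{blocks}, a non-empty interval
$I_p=[\lo_p,\hi_p]\subseteq[0,B]$ for each $p\in Q$, and a set of \emph{effects}
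$E_{pq}\subseteq[-B,B]$ for each $p,q\in Q$. Its vertices are the pairs $(p,c)$
with $c\in I_p$. There is an edge from the vertex $(p,c)$ to the vertex $(q,c')$
exactly when $c'-c\in E_{pq}$. The sets $E_{pq}$ are arbitrary. We take $k\ge2$
and $B\ge4$.

Our algorithms read a Toeplitz graph through \emph{queries}, which ask for the
ends of an interval $I_p$, or whether a number belongs to $E_{pq}$. The next
lemma is essentially the reduction of Haase et al.~\cite{HOW12}. Since we need
its parameters, we prove it in Appendix~\ref{app:graph}.

\begin{lemma}
\label{lem:graph}
Reachability in a two-clock timed automaton, or in a bounded one-counter
automaton, reduces to reachability in a Toeplitz graph with $k=O(m^3)$ and
$B=O(M)$. Each query to this graph can be answered in space $O(\log(mM))$, and
hence in time $\poly(m,M)$.
\end{lemma}

\section{Zoom grammars}
\label{sec:zoom}

\paragraph{\bf Outline.}

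Savitch's algorithm cuts a path in two and remembers the vertex at the cut,
which costs $\log(kB)$ bits at each level of the recursion. We would like to
remember less.

Suppose that every block has the interval $[0,1000]$, and that some piece of a
path stays inside $[100,900]$. This piece remains a path if it is shifted by
$50$ in either direction. So an approximate position is enough to certify it. A
vertex at distance $10$ from a bound must be located more precisely, but there
are also fewer places where it can be. In both cases we need only the nearest
bound, the order of magnitude of the distance to it, and a few leading bits of
that distance.

We therefore cut the path first at the vertices that are closest to the bounds,
and work outwards. The exact effect of a piece is compared with the effect
predicted by its approximate endpoints. The discrepancy, measured in a unit that
suits the current scale, will be called the value of the piece.

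\paragraph{\bf Formal definition.}

A \emph{zoom grammar} has a set of $G$ \emph{types}, a start type $\gamma_0$, and
a depth $D=2^r$ with $r\ge1$. Each type $\gamma$ has a set $\Lambda_\gamma$ of
\emph{leaf values}, which are multiples of $2^{-D}$ of absolute value at
most~$1$. There are three kinds of rule, each of which computes the value $v$ of
a parent from the values $v_i$ of its children:
\begin{itemize}
\item a \emph{join} $\gamma\to\gamma_1\gamma_2$ sets $v=v_1+v_2$;
\item a \emph{zoom} $\gamma\to\gamma_1$ has a constant $e\in\{-1,0,1\}$, and sets
$v=2v_1+e$;
\item a \emph{copy} $\gamma\to\gamma$, which every type has, sets $v=v_1$.
\end{itemize}

A \emph{derivation of height $t$} is an ordered tree whose leaves are all at
depth $t$. Every node has a type and a value. A leaf of type $\gamma$ has a value
in $\Lambda_\gamma$, and every other node is labelled by a rule that relates it
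to its children. A derivation is \emph{complete} if it has height $D$ and its
root has type $\gamma_0$. It is \emph{tight} if $|v|\le1$ at every node, and
\emph{loose} if $|v|\le2$ at every node.

The \emph{gap problem} is to accept when there is a complete tight derivation,
and to reject when there is no complete loose derivation. In other cases either
answer is allowed. The grammar is read through membership queries for its rules
and leaf values.

\paragraph{\bf The grammar of a Toeplitz graph.}

Fix a Toeplitz graph with a source $(p_0,c_0)$ and a target $(p_1,c_1)$. By adding
two blocks, we may assume that $p_0\ne p_1$, that $I_{p_0}=\{c_0\}$, and that
$I_{p_1}=\{c_1\}$. The \emph{walls} of a block $p$ are $\lo_p-1$ and $\hi_p+1$.
The \emph{margin} of a real number $x$ in $p$ is
\begin{equation*}
\mu_p(x)=\min(x-\lo_p+1,\ \hi_p+1-x).
\end{equation*}
Note that $|\mu_p(x)-\mu_p(x')|\le|x-x'|$, and that an integer $c$ lies in $I_p$
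if and only if $\mu_p(c)>0$. The \emph{level} of a vertex $(p,c)$ is
$\lfloor\log\mu_p(c)\rfloor$. The source and the target have level $0$.

Let $S$ be the least integer with $2^S>B+1$, so that all levels are below $S$.
Let $D$ be the least power of two with $D\ge2\log(k(B+1))+3S$. For each
\emph{scale} $s\in[0,S]$ we define the unit
\begin{equation*}
u_s=2^s/(8D).
\end{equation*}
An \emph{anchor} at scale $s$ is a pair $(p,g)$, where $p$ is a block, $g$ is an
integer, and $gu_s$ is within distance $2^{s+2}$ of a wall of $p$. The anchor is
\emph{safe} if $\mu_p(gu_s)\ge2^{s-1}$. There are $O(kD)$ anchors at each scale.
We name an anchor by its block, a nearby wall $w$, and the offset
$g-\lfloor w/u_s\rfloor$.

A type is a tuple $\gamma=(s,p,g,q,g')$, where $(p,g)$ and $(q,g')$ are anchors at
scale $s$. For an integer $a$, we put
\begin{equation*}
\val(\gamma,a)=a/u_s-(g'-g).
\end{equation*}
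The rest of the grammar is as follows.
\begin{itemize}
\item The start type is $(0,p_0,8Dc_0,p_1,8Dc_1)$.
\item The leaf values of $\gamma=(s,p,g,q,g')$ are those numbers $\val(\gamma,a)$,
with $a\in E_{pq}$, that have absolute value at most $1$. They are multiples of
$2^{-s}$, and hence of $2^{-D}$.
\item There is a join $(s,p,g,p'',g'')\to(s,p,g,p',g')\,(s,p',g',p'',g'')$
whenever the middle anchor $(p',g')$ is safe.
\item There is a zoom
$(s,p,g,q,g')\to(s+1,p,\lfloor g/2\rfloor,q,\lfloor g'/2\rfloor)$, with constant
$e=(g\bmod2)-(g'\bmod2)$, whenever both sides are types.
\end{itemize}
Thus $D=O(\log(kB))$ and $G=O(k^2D^3)$. A query to the grammar can be answered in
space $O(D)$ using queries to the graph.

The rules agree with $\val$. For a join we have
$\val(\gamma,a_1+a_2)=\val(\gamma_1,a_1)+\val(\gamma_2,a_2)$, and for a zoom we
have $\val(\gamma,a)=2\val(\gamma_1,a)+e$. The type and value of a leaf determine
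its effect $a$. Hence, in every derivation, a node of type $\gamma$ has the value
$\val(\gamma,a)$, where $a$ is the total effect of the leaves below it.

\paragraph{\bf Paths and derivations.}

The next two lemmas show that reachability reduces to the gap problem.

\begin{lemma}
\label{lem:complete}
If the target is reachable, then there is a complete tight derivation.
\end{lemma}
\begin{proof}
An \emph{$s$-segment} is a path with at least one edge, whose endpoints have level
at most $s$, and whose interior vertices have level at least $s$. To an
$s$-segment from $(p,c)$ to $(q,c')$ we assign the type
\begin{equation*}
\gamma=(s,\ p,\lfloor c/u_s\rfloor,\ q,\lfloor c'/u_s\rfloor)
\end{equation*}
and the value $\val(\gamma,c'-c)$. This is a type, because both endpoints are
within $2^{s+1}$ of a wall. The value is the difference between the fractional
parts of $c'/u_s$ and $c/u_s$, so its absolute value is less than $1$.

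We claim that the type and value of an $s$-segment with $\ell$ edges occur at the
root of a tight derivation of height $t$, for every
$t\ge2\lfloor\log\ell\rfloor+3(S-s)$. We use induction on $\ell+S-s$. If $\ell=1$,
then a leaf below $t$ copies will do.

If $\ell\ge2$, then there is an interior vertex, and so $s<S$. Number the vertices
from $0$ to $\ell$, and mark those of level at most $s$. Let $i$ be the last
marked position with $i\le\ell/2$, and let $j$ be the next marked position. Cut
the segment at $i$ and $j$. Each outer part is either empty, or an $s$-segment
with at most $\ell/2$ edges, which has a tight derivation of height $t-2$. The
middle part is both an $s$-segment and an $(s+1)$-segment. As an $(s+1)$-segment
it has a tight derivation of height $t-3$. Since
$\lfloor c/u_{s+1}\rfloor=\lfloor\lfloor c/u_s\rfloor/2\rfloor$, a zoom turns this
into a derivation of height $t-2$ for its type and value at scale $s$.

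An interior vertex at which we have cut has margin at least $2^s$. Its anchor has
margin at least $2^s-u_s\ge2^{s-1}$, and is safe. So the parts can be combined by
two layers of joins and copies. Each new node carries the value of an
$s$-segment, and therefore the derivation is tight. This proves the claim.

A shortest path from the source to the target is a $0$-segment with fewer than
$k(B+1)$ edges, and its type is $\gamma_0$. We apply the claim with $t=D$.
\qed
\end{proof}

\begin{lemma}
\label{lem:sound}
If there is a complete loose derivation, then the target is reachable.
\end{lemma}
\begin{proof}
Read the leaves from left to right. They give a sequence of blocks from $p_0$ to
$p_1$, with a permitted effect between each block and the next. Start at $c_0$ and
add these effects in turn. If their total is $a$, then the root has the value
$8D(c_0+a-c_1)$. This has absolute value at most $2$, so $c_0+a=c_1$. It remains to
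show that every intermediate number lies in the interval of its block.

For a node of type $(s,p,g,q,g')$, let $x$ be the number reached just before its
first leaf, and call $\delta=x/u_s-g$ the \emph{drift} of the node. The root has
drift $0$. If a node has drift $\delta$, then:
\begin{itemize}
\item the child of a copy, and the left child of a join, have drift $\delta$;
\item the right child of a join has drift $\delta+v_1$, where $v_1$ is the value of
the left child;
\item the child of a zoom has drift $(\delta+(g\bmod2))/2$.
\end{itemize}
Each step down the tree increases $|\delta|$ by at most $2$, so $|\delta|\le2D$
at every node.

Every intermediate number $x$ is reached between the two children of some join.
Let $s$ be the scale of this join, and let $(p',g')$ be its middle anchor. The
drift of the right child gives $|x-g'u_s|\le2Du_s=2^{s-2}$. As the anchor is safe,
we have $\mu_{p'}(x)\ge2^{s-1}-2^{s-2}>0$, and so $x\in I_{p'}$.
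\qed
\end{proof}

\section{Outline Of The Algorithm}

A type has only $O(\log(kD))$ bits, but a value has up to $D$ bits. A recursion
that stored one value per level would still use space $D^2$. We cannot round the
values either, because an error may double at every level.

\paragraph{\bf Generating functions.}

Suppose that we record derivations in a polynomial, with one monomial for each
derivation and with the value in the exponent. A join multiplies two such
polynomials. To evaluate the product at a point, we evaluate both factors at the
same point, so the recursion has nothing new to remember. The difficulty is the
test $|v|\le1$, which must delete some monomials. Deleting monomials is a linear
map, and can be carried out by interpolation. But interpolation runs through
exponentially many new points, and the current point takes about $D$ bits to
store.

\paragraph{\bf Postponing the carries.}

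We split a value into digits of lengths roughly $1,2,4,\dots,D$, with the
shortest digit the most significant, and we give each digit its own variable.
Digits are added separately, without carries. Because of the gap between tight
and loose derivations, it is enough to test the leading digit, as long as the
others have not grown too much.

Digit $j$ starts about $2^j$ bits below the leading digit, so it can be left alone
for about $2^j$ levels. We therefore carry out of digit $j$ only at heights that
are divisible by $2^j$:
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|cccccccc}
Height & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\\hline
Last digit involved in a carry & -- & 1 & -- & 2 & -- & 1 & -- & 3
\end{tabular}
\end{center}
A carry that involves only digits $0$ to $j$ needs interpolation only in the
corresponding variables, and the new point then takes $O(2^j)$ bits. This happens
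at no more than $D/2^j$ heights. Each $j$ therefore contributes $O(D)$ bits to the
stack, which gives $O(D\log D)$ bits in all.

\section{Formal Definition and Proof}

\paragraph{\bf Digits.}

Fix a zoom grammar with $G$ types and depth $D=2^r$. For $j\in[0,r]$ let
$W_j=2^{2^{j+2}}$, so that $W_0=16$, $W_j=W_{j-1}^2$ and $W_r=2^{4D}$. An integer
vector $b=(b_0,\dots,b_r)$ \emph{represents} the number $\sum_jb_j/W_j$. For
$j\ge1$, to \emph{carry out of digit $j$} is to add $\lfloor b_j/W_{j-1}\rfloor$ to
$b_{j-1}$, and to replace $b_j$ by $b_j\bmod W_{j-1}$. This does not change the
number represented. For $t\in[1,D]$, let $\nu(t)$ be the largest $j$ such that
$2^j$ divides $t$.

We assign a vector to each node of a derivation. A leaf receives the unique vector
that represents its value and has $0\le b_j<W_{j-1}$ for all $j\ge1$. The vector
of a node at height $t\ge1$ is computed in two steps.
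\begin{enumerate}
\item For a join, add the vectors of the children. For a copy, take the vector of
the child. For a zoom with constant $e$, double the vector of the child and add
$16e$ to digit $0$.
\item Carry out of the digits $\nu(t),\nu(t)-1,\dots,1$, in this order.
\end{enumerate}
The vector of every node represents its value. We call a derivation
\emph{admissible} if $|b_0|\le20$ at every node.

\begin{lemma}
\label{lem:digits}
At a node of height $t$ we have $0\le b_j<2^{t\bmod2^j}\,W_{j-1}$ for all $j\ge1$.
Every tight derivation is admissible, and every admissible derivation is loose.
\end{lemma}
\begin{proof}
The bound holds at the leaves. Let $t\ge1$. If $2^j$ divides $t$, then the last
change to digit $j$ is the carry out of it, which leaves it in $[0,W_{j-1}-1]$.
Otherwise $j>\nu(t)$, so the second step does not touch digit $j$. The first step
at most doubles the bound, and $t\bmod2^j=((t-1)\bmod2^j)+1$.

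It follows that the value $v$ of the node satisfies
\begin{equation*}
0\le v-\frac{b_0}{16}\le\sum_{j\ge1}\frac{2^{2^j-1}}{W_{j-1}}
=\sum_{j\ge1}2^{-2^j-1}<\frac14 .
\end{equation*}
So $|v|\le1$ implies $|b_0|\le20$, and $|b_0|\le20$ implies $|v|\le2$.
\qed
\end{proof}

Hence we can solve the gap problem by deciding whether a complete admissible
derivation exists.

\paragraph{\bf Counting derivations.}

Fix a parameter $h\in[0,r]$, which will trade space for time. The smallest space
is obtained with $h=0$. A \emph{head} is a vector $\beta=(b_0,\dots,b_h)$ with
$|b_0|\le20$ and $0\le b_j<W_j$ for $1\le j\le h$. There are at most
$H=2^{2^{h+3}}$ heads. By Lemma~\ref{lem:digits}, a derivation is admissible if
and only if the vector of every node begins with a head. We define
\begin{equation*}
F_t[\gamma,\beta](z_{h+1},\dots,z_r)=\sum z_{h+1}^{b_{h+1}}\cdots z_r^{b_r}.
\end{equation*}
The sum is over the admissible derivations of height $t$ whose root has type
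$\gamma$ and a vector $b$ that begins with $\beta$. We must decide whether one of
the integers $X_\beta=F_D[\gamma_0,\beta](1,\dots,1)$ is non-zero.

A complete derivation has fewer than $2^{D+1}$ nodes, each described by
$O(D+\log G)$ bits. So $X_\beta$ has $O(2^D(D+\log G))$ bits. By Chebyshev's
estimates, the product of the primes up to $x$ is $2^{\Theta(x)}$. Hence there is
an absolute constant $K$ such that the product of the primes $\pi$ with
\begin{equation}
\label{eq:primes}
W_r<\pi\le(2^DG)^K
\end{equation}
exceeds every $X_\beta$. It therefore suffices to compute $X_\beta$ modulo each of
these primes in turn. From now on we fix such a prime, and work in the field
$\mathbb F_\pi$. A field element takes $O(D+\log G)$ bits.

\paragraph{\bf The recurrence.}

For $y\in[1,W_j]$, let
\begin{equation*}
L_{j,y}(Z)=\prod_{y'\in[1,W_j],\ y'\ne y}\frac{Z-y'}{y-y'},
\end{equation*}
and let $\kappa_j(a,y)$ be the coefficient of $Z^a$ in $L_{j,y}$, for
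$0\le a<W_j$. By Lagrange interpolation, if $f$ has degree less than $W_j$, then
the coefficient of $Z^a$ in $f$ is $\sum_y\kappa_j(a,y)f(y)$. Since $L_{j,y}$ has
degree less than $\pi-1$, we have
\begin{equation*}
\kappa_j(a,y)=-\sum_{x\in\mathbb F_\pi\setminus\{0\}}x^{-a}L_{j,y}(x).
\end{equation*}
As in~\cite{Kane10}, this identity lets us compute $\kappa_j(a,y)$ in space
$O(\log\pi)$.

Let $t\ge1$ and $J=\max(h,\nu(t))$, and put
\begin{equation*}
A_t=\prod_{h<j\le J}[0,W_j-1],\qquad Y_t=\prod_{h<j\le J}[1,W_j].
\end{equation*}
If $J=h$, then both sets consist of the empty tuple. An \emph{option} $o$ for a
type $\gamma$ is a rule for $\gamma$, together with a head $\beta_i$ for each of
its one or two children $\gamma_i$. We put $\lambda=2$ if the rule is a zoom, and
$\lambda=1$ otherwise.

Consider a node of height $t$ that uses the option $o$. For $j>h$, let $a_j$ be the
sum of the $j$th digits of its children. The node has the digit $\lambda a_j$ in
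every position $j>J$. Its digits in positions $0$ to $J$ depend only on $t$, on
$o$, and on $a=(a_{h+1},\dots,a_J)$. We write $b_t(o,a)$ for these digits, and we
define
\begin{equation*}
C_t(o,\beta,y,z)=
\sum_{\substack{a\in A_t\\ b_t(o,a)\text{ begins with }\beta}}\ \
\prod_{h<j\le J}\kappa_j(a_j,y_j)\,z_j^{\,b_t(o,a)_j}.
\end{equation*}

\begin{lemma}
\label{lem:rec}
For $t\in[1,D]$, with $o$ ranging over the options for $\gamma$, we have
\begin{equation}
\label{eq:rec}
F_t[\gamma,\beta](z)=\sum_o\sum_{y\in Y_t}C_t(o,\beta,y,z)
\prod_iF_{t-1}[\gamma_i,\beta_i](y,z_{J+1}^\lambda,\dots,z_r^\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Fix $o$, and let $P=\prod_iF_{t-1}[\gamma_i,\beta_i]$. This polynomial has one
monomial $\prod_{j>h}z_j^{a_j}$ for each choice of admissible derivations for the
children. By Lemma~\ref{lem:digits}, we have $a_j<2^{2^j}W_{j-1}\le W_j$. So we
can write
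\begin{equation*}
P=\sum_{a\in A_t}z_{h+1}^{a_{h+1}}\cdots z_J^{a_J}\,P_a(z_{J+1},\dots,z_r).
\end{equation*}
Interpolation in each of $z_{h+1},\dots,z_J$ gives
\begin{equation*}
P_a(z_{J+1},\dots,z_r)=\sum_{y\in Y_t}\ \prod_{h<j\le J}\kappa_j(a_j,y_j)\cdot
P(y,z_{J+1},\dots,z_r).
\end{equation*}
The derivations counted by $P_a$ contribute to $F_t[\gamma,\beta]$ exactly when
$b_t(o,a)$ begins with $\beta$. Their contribution is then
\begin{equation*}
\prod_{h<j\le J}z_j^{\,b_t(o,a)_j}\cdot P_a(z_{J+1}^\lambda,\dots,z_r^\lambda).
\end{equation*}
Substituting for $P_a$, and summing over $a$ and $o$, gives~\eqref{eq:rec}.
\qed
\end{proof}

We call the numbers $C_t(o,\beta,y,z)$ and $F_0[\gamma,\beta](z)$ the
\emph{scalars} of the recurrence. Given access to the coordinates of $z$, each
scalar can be computed in space $O(D+\log G)$, and so in time
$\poly(G)\cdot2^{O(D)}$. For $C_t$ we run through the tuples $a$, which have
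$O(D)$ bits. For $F_0$ we run through the $2^{D+1}+1$ possible leaf values.

An element of $Y_t$ takes no bits if $\nu(t)\le h$, and fewer than $2^{\nu(t)+3}$
bits otherwise. At most $D/2^j$ heights $t$ have $\nu(t)=j$. This gives the
estimate on which both of our algorithms rest:
\begin{equation}
\label{eq:total}
\sum_{t=1}^D\log|Y_t|\le8D(r-h).
\end{equation}

\paragraph{\bf Evaluation in small space.}

A direct recursion would store a point and a partial sum at every level. The next
proof avoids both.

\begin{lemma}
\label{lem:space}
The gap problem can be solved in deterministic space $O(D\log(GD))$.
\end{lemma}
\begin{proof}
Take $h=0$. Following Ben-Or and Cleve~\cite{BC92}, we keep three global registers
$R_1,R_2,R_3$ over $\mathbb F_\pi$. To \emph{apply} an expression $f$ is to perform
$R_i\gets R_i\pm fR_j$, for a given sign and given indices $i\ne j$, so that the
other two registers end with their original contents. A scalar is applied
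directly. A sum is applied term by term. A product $fg$ is applied using the third
register $R_l$, by the four steps
\begin{equation*}
R_i\gets R_i-fR_l,\quad R_l\gets R_l\pm gR_j,\quad
R_i\gets R_i+fR_l,\quad R_l\gets R_l\mp gR_j.
\end{equation*}
We set $R_1=R_3=0$ and $R_2=1$, and apply $F_D[\gamma_0,\beta](1,\dots,1)$ with
$i=1$ and $j=2$, expanding it recursively by~\eqref{eq:rec}. This leaves
$X_\beta\bmod\pi$ in $R_1$.

Each term of~\eqref{eq:rec} has at most three factors. So the stack frame at
height $t$ needs only the current option, the current $y\in Y_t$, and $O(1)$
control bits. An option takes $O(1+\log G)$ bits. By~\eqref{eq:total}, the whole
stack takes $O(D\log G+D\log D)$ bits.

The evaluation points are not stored. When a scalar needs a coordinate $z_j$, we
start with $1$ and scan the frames above it from the root downwards. If a frame
has a coordinate $y_j$, then we replace the current number by $y_j$. Otherwise we
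raise the current number to the power $\lambda$ of that frame. This takes space
$O(D+\log G)$. The workspace for a scalar is released as soon as the scalar has
been applied, so only one copy of it is needed. The same amount of space suffices
for the registers, and for the loops over $\beta$ and the primes
in~\eqref{eq:primes}.
\qed
\end{proof}

\paragraph{\bf Evaluation in less time.}

With more space, we can handle all types and heads in a single recursive call.

\begin{lemma}
\label{lem:time}
For every $h\in[0,r]$, the gap problem can be solved deterministically in time
$\poly(G)\cdot2^{O(D(1+r-h))}$ and space $\poly(G,D)\cdot2^{2^{h+3}}$
simultaneously.
\end{lemma}
\begin{proof}
A call at height $t$ receives a point $z$, and returns the table of all numbers
$F_t[\gamma,\beta](z)$. For $t=0$ these are scalars. For $t\ge1$, we make one
recursive call for each $\lambda\in\{1,2\}$ and each $y\in Y_t$, at the point
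$(y,z_{J+1}^\lambda,\dots,z_r^\lambda)$. We add the corresponding terms
of~\eqref{eq:rec} to our table, and then discard the table that was returned.

Each of the $D+1$ levels stores $O(GH+r)$ field elements. By~\eqref{eq:total}, the
number of calls is at most
\begin{equation*}
(D+1)\prod_{t=1}^D2|Y_t|\le(D+1)\,2^{D+8D(r-h)}.
\end{equation*}
The work done within one call, and the number of primes to be tried, are both at
most $\poly(G)\cdot2^{O(D)}$.
\qed
\end{proof}

\paragraph{\bf The result.}

By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, any solution of the gap problem
decides reachability in a Toeplitz graph. The grammar has $D=O(\log(kB))$ and
$G=O(k^2D^3)$, so Lemma~\ref{lem:space} uses space
$O(\log(kB)\cdot\log(k\log B))$.

Now let $0<\varepsilon\le1/2$. If $k>B$, then graph search takes time and space
$\poly(k)$. Otherwise $\log B\le D=O(\log B)$, and we use Lemma~\ref{lem:time} with
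\begin{equation*}
h=\max(0,\ \lfloor\log(\varepsilon\log B)\rfloor-3).
\end{equation*}
Then $2^{2^{h+3}}\le\max(256,B^\varepsilon)$, and
$2^{r-h}\le16D/(\varepsilon\log B)=O(1/\varepsilon)$. We have proved our main
theorem.

\begin{theorem}
\label{thm:main}
Reachability in a Toeplitz graph with $k$ blocks and bound $B$, given by queries,
can be decided deterministically:
\begin{enumerate}
\item in space $O(\log(kB)\cdot\log(k\log B))$;
\item for any $0<\varepsilon\le1/2$, in time
$\poly(k)\cdot B^{O(\log(1/\varepsilon))}$ and space
$\poly(k,\log B)\cdot B^\varepsilon$ simultaneously. The implied constants do not
depend on $\varepsilon$.
\end{enumerate}
\end{theorem}

We combine this with Lemma~\ref{lem:graph}. In the second part of the theorem we
may take $\varepsilon=1/\log B$, or we may take $\varepsilon$ to be constant.

\begin{corollary}
\label{cor:main}
Reachability in two-clock timed automata, and in bounded one-counter automata, can
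be decided deterministically within each of these bounds:
\begin{itemize}
\item space $O(\log(mM)\cdot\log(m\log M))$;
\item space $\poly(m,\log M)$ and time $\poly(m)\cdot M^{O(\log\log M)}$;
\item space $\poly(m,\log M)\cdot M^\varepsilon$ and time $\poly(m,M)$, for any
fixed $\varepsilon>0$.
\end{itemize}
\end{corollary}

\begin{corollary}
Reachability in a directed graph that is given by an $N\times N$ Toeplitz
adjacency matrix can be decided in deterministic space $O(\log N\log\log N)$. For
any fixed $\varepsilon>0$, it can also be decided in polynomial time and space
$O(N^\varepsilon)$.
\end{corollary}

\section{Two clocks and three clocks}

\paragraph{\bf Simulating an LBA.}

We return to the question of why the simulation of Courcoubetis and Yannakakis
needs its third clock. The first part of the next lemma is their
result~\cite{CY92}, with the sizes made explicit. The second part combines
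Savitch's recursion with the stack of counters of Fearnley and
Jurdzi\'nski~\cite{FJ13}. Both parts are proved in Appendix~\ref{app:lba}.

\begin{lemma}
\label{lem:lba}
Every language in $\NSPACE(n)$ is log-space reducible to reachability in:
\begin{enumerate}
\item three-clock timed automata with $m=O(n)$ and $\log M=O(n)$;
\item two-clock timed automata with $m=O(n^2)$ and $\log M=\Theta(n^2)$.
\end{enumerate}
\end{lemma}

The first two items below follow from the two parts of this lemma. The third
follows from Corollary~\ref{cor:main}, because a log-space reduction has
$\log(m\log M)=O(\log n)$.

\begin{corollary}
Each of the following implies $\NSPACE(n)\subseteq\DSPACE(o(n^2))$.
\begin{itemize}
\item The first bound of Corollary~\ref{cor:main} holds for three clocks. This
would even give $\NSPACE(n)\subseteq\DSPACE(n\log n)$.
\item Two-clock reachability can be decided in deterministic space $o(\log M)$ on
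instances with $m\le\log^2M$.
\item Every language in $\NSPACE(n)$ has a log-space reduction to two-clock
reachability with $\log M=o(n^2/\log n)$.
\end{itemize}
\end{corollary}

\paragraph{\bf An unconditional separation.}

Let each edge of a timed automaton either read a letter or be silent. The
\emph{untimed language} of the automaton is the set of words read by runs that end
in the target location. The shifting of paths that drives our algorithm also
prevents two clocks from rereading a stored word indefinitely. The proof is in
Appendix~\ref{app:sep}.

\begin{proposition}
\label{prop:sep}
The language $\{(w\#)^i: w\in\{0,1\}^n,\ i\ge1\}$ is the untimed language of a
three-clock timed automaton with $m=O(n)$ and $M=2^n$. Every two-clock timed
automaton with this untimed language has $m=2^{\Omega(n)}$, however large its
constants are.
\end{proposition}

\appendix
\newpage

\section{Proof of Lemma~\ref{lem:graph}}
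\label{app:graph}

\paragraph{\bf Counter automata.}
Each location becomes a block with interval $[0,M]$. Each transition with a
non-empty guard becomes a block whose interval is that guard. This block is
entered from the source of the transition with effect $0$, and is left for the
target of the transition with the effect of the transition.

\paragraph{\bf Bounding the clocks.}
Now consider a timed automaton with clocks $x$ and $y$. We add one bit per clock to
the locations. New silent edges reset a clock when it equals $M+1$, and set its
bit. The original resets clear the bit. While the bit is set, constraints on that
clock are evaluated as for a value greater than $M$. The new automaton has size
$O(m)$. Each of its runs gives a run of the original automaton, and each original
run is matched by a run in which no clock exceeds $M+1$. We consider only such
runs.

\paragraph{\bf The difference of the clocks.}
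The constants of the automaton, together with $0$ and $M+1$, cut the reals between
$0$ and $M+1$ into $O(m)$ points and open intervals. We call these \emph{pieces},
and order them from left to right. For pieces $U$ and $V$, every guard has a
constant truth value on $U\times V$.

An \emph{abstract state} is a tuple $(l,U,V,d)$, where $l$ is a location and $d$ is
a real number in $U-V=\{x-y:x\in U,\ y\in V\}$. It stands for the non-empty set of
valuations $(x,y)\in U\times V$ with $x-y=d$. Between abstract states we allow the
following moves.
\begin{itemize}
\item A delay leads to $(l,U',V',d)$, where $U'\ge U$, $V'\ge V$ and
$(U',V')\ne(U,V)$.
\item An edge from $l$ to $l'$ whose guard holds on $U\times V$ leads to:
\begin{itemize}
\item $(l',U,V,d)$, if it resets no clock;
\item $(l',U,\{0\},d')$ with $d'-d\in V$, if it resets only $y$;
\item $(l',\{0\},V,d')$ with $d-d'\in U$, if it resets only $x$;
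\item $(l',\{0\},\{0\},0)$, if it resets both clocks.
\end{itemize}
\end{itemize}
Every run gives a sequence of moves. Conversely, after any sequence of moves from
the initial state, \emph{every} valuation of the last abstract state is reached by
a run with the same edges. This follows by induction. For a delay, every new
valuation lies on the same diagonal as the old valuations, and comes later. For a
reset of $y$, the only new valuation is $(d',0)$, and it is reached from the old
valuation $(d',d'-d)$. A reset of $x$ is symmetric, and the other two cases are
immediate.

\paragraph{\bf Making the difference discrete.}
Let $\code(d)=\lfloor d\rfloor+\lceil d\rceil$. Whether $d$ lies in $U-V$ depends
only on $\code(d)$, and the codes of the elements of $U-V$ form an interval of
integers. In each move, $d'$ may be any number that is allowed in the new abstract
state and satisfies $d'-d\in T$. Here $T$ is a single integer, an open interval
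with integer ends, or the whole line. As $d'-d$ ranges over $T$, the difference
$\code(d')-\code(d)$ ranges over:
\begin{itemize}
\item $\{2c\}$, if $T=\{c\}$;
\item $[2a+1,2b-1]$, if $T=(a,b)$ and $\code(d)$ is even;
\item $[2a,2b]$, if $T=(a,b)$ and $\code(d)$ is odd;
\item all integers, if $T$ is the whole line.
\end{itemize}
So the codes that a move can produce depend only on the current code, and every
sequence of moves between codes lifts to a sequence between abstract states.

We take a block for each tuple $(l,U,V,i)$ with $i\in\{0,1\}$. Its interval is the
set of codes of $U-V$, shifted up by $2(M+1)$. The bit $i$ records the parity of
the code. A move from a block with bit $i$ to a block with bit $i'$ contributes
those effects in the list above, for parity $i$, that are congruent to $i'-i$
modulo $2$ and lie in $[-B,B]$, where $B=4(M+1)$. The bit is then correct at every
vertex that is reachable from the initial vertex. Finally, we add a one-vertex
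block that can be entered, with any effect, from every block of the target
location.

There are $O(m^3)$ blocks. A piece is named by the positions of its ends in the
input. A query is answered by scanning the input and doing arithmetic on a
constant number of $O(\log M)$-bit numbers, which takes space $O(\log(mM))$.

\section{Proof of Lemma~\ref{lem:lba}}
\label{app:lba}

Fix an LBA with a unique accepting configuration for each input length. On inputs
of length $n$, we encode configurations by binary words of length $s=\Theta(n)$. A
fixed finite automaton $\mathcal T$ reads two such words in parallel, and checks
that the second equals the first or is a successor of it. We call such a pair a
\emph{step}. The input is accepted if and only if exactly $2^s$ steps lead from the
initial word to the accepting word.

\paragraph{\bf From counters to clocks.}
We recall how $d\in\{1,2\}$ counters with bound $B$ are simulated by $d+1$ clocks
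(see also~\cite{HOW12}). When the extra clock $z$ is zero, clock $x_i$ holds the
value $c_i$ of counter $i$, and guards can be checked. To add $a_i\in[-B,B]$ to
each counter $i$, we reset each $x_i$ once, when $x_i=2B-a_i$, in either order. We
then require $z=2B$ and $x_i\le B$, and reset $z$. Clock $x_i$ is reset after
$2B-a_i-c_i$ time units. So this sequence is possible exactly when
$c_i+a_i\in[0,B]$ for each $i$, and it ends with $x_i=c_i+a_i$. The size grows by a
constant factor, and all constants are at most $3B$.

\paragraph{\bf Two counters.}
One counter holds the current word, and the other holds zero. We remove the bits of
the word, starting with the most significant, and identify each bit with a guard.
At the same time we guess the bits of the next word, add them to the other counter,
and run $\mathcal T$ on the pairs of bits. The counters then exchange roles. This
takes $O(s)$ transitions and the bound $2^s$, which proves the first part.

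\paragraph{\bf One counter.}
We write the counter in base $4$, and divide its digits into \emph{frames}
$0,1,\dots,s$, with frame $0$ the most significant. Each frame has two
\emph{slots}. Slot $\sigma\in\{1,2\}$ consists of a flag digit $f_\sigma$, and of
digits for two words $v^\sigma$ and $w^\sigma$. From the most significant end, a
frame is laid out as
\begin{equation*}
f_1,\ f_2,\quad v^1_1,w^1_1,v^2_1,w^2_1,\quad\dots,\quad v^1_s,w^1_s,v^2_s,w^2_s.
\end{equation*}
A slot is \emph{empty} if all of its digits are zero. As in~\cite{FJ13}, we can add
to any digit, and a guard can read a group of digits when all higher digits are
zero. To \emph{write} a pair of words to a frame is to guess a slot, add $1$ to its
flag, and add the bits of the pair to its digits.

In its main location, the automaton guesses a step bit by bit, checks it with
$\mathcal T$, and writes it to frame $0$. After a write to a frame $i<s$, all
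frames before $i$ will be zero, and the automaton reads the flags of frame $i$.
\begin{itemize}
\item If they are $(1,0)$, then it returns to the main location.
\item If they are $(1,1)$, then it subtracts them. It then reads and subtracts the
rest of the frame, four digits at a time. While doing so it checks that $w^1=v^2$,
and writes $(v^1,w^2)$ to frame $i+1$.
\item Otherwise it is stuck.
\end{itemize}
After a write to frame $s$, the automaton stops. It accepts if the first slot of
that frame holds the initial and accepting words, with flag $1$, and every other
digit is zero.

Before each write to frame $i$, its second slot is empty. Its first slot is either
empty, or has flag $1$ and holds two words that are $2^i$ steps apart. To see that
this invariant is preserved, note that a write makes no digit larger than $2$, so
there are no carries. A write to the wrong slot gives the flags $(0,1)$ or $(2,0)$,
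and the run is stuck. A write to the correct slot stores the pair faithfully.
Merging two pairs that are $2^i$ steps apart, with $w^1=v^2$, gives a pair that is
$2^{i+1}$ steps apart, and empties frame $i$.

So the automaton accepts only if the LBA does. Conversely, given an accepting
sequence of $2^s$ steps, the automaton can guess them in order, always choosing the
first empty slot. Every merge then succeeds, and the last one writes the required
pair to frame $s$.

The counter has $(s+1)(4s+2)$ digits, and each frame needs $O(s)$ transitions. Both
automata can be written down in logarithmic space. This proves the second part.

\section{Proof of Proposition~\ref{prop:sep}}
\label{app:sep}

\paragraph{\bf Three clocks.}
The automaton works in rounds, each of which starts with $y=z=0$. For
$i=0,\dots,n-1$, it reads $0$ when $y=0$, or reads $1$ when $y=2^i$, and then resets
$y$. With $y$ still zero, it takes a silent edge that resets $x$. In every round
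but the first, this edge also requires $x=2^n$. The round ends by reading $\#$ when
$z=2^n$, and resetting $y$ and $z$. Each round lasts $2^n$ time units, and the time
within the round at which $x$ is reset is the number encoded by the word just read.
The test on $x$ therefore holds exactly when this word equals the word of the
previous round.

\paragraph{\bf Two clocks.}
Take a two-clock automaton for the language, and form its Toeplitz graph as in
Appendix~\ref{app:graph}. Label each edge of the graph with the letter, if any, of
the move that produced it. The words on paths from the source to the target form
the untimed language. The labels available on an edge depend only on its two blocks
and its effect.

The graph is finite. So for each $w\in\{0,1\}^n$, some path from the source to the
target contains a cycle $Z_w$ whose label is a positive power of $w\#$. Choose a
vertex $(p_w,c_w)$ of $Z_w$ that minimises $c-\lo_p$ among its vertices $(p,c)$.

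Suppose that $p_w=p_{w'}$ for two words $w\ne w'$, where $c_w\le c_{w'}$. Shift
$Z_{w'}$ down by $c_{w'}-c_w$. This amount is at most $c_{w'}-\lo_{p_{w'}}$, so by
the choice of $(p_{w'},c_{w'})$ every shifted vertex stays in its interval. The
shifted cycle passes through $(p_w,c_w)$. At that vertex we can insert two turns
around each of the two cycles. This gives an accepted word that contains both
$\#w\#$ and $\#w'\#$, which is impossible. Hence the blocks $p_w$ are distinct, and
$2^n\le k=O(m^3)$.

\end{document}
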